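# Association in Deconvolution Problems: When Measurement Error Creates It

Claude

*Autonomous unpublished manuscript*

## Abstract

In the convolution model, an associated latent sequence produces associated observations. We study the converse problem: which latent sequences become associated once i.i.d. errors are added, and which errors have this effect? A stationary irreducible finite Markov chain can be made associated if and only if its autocovariances dominate a positive multiple of its Dobrushin coefficients. A single noise level then works for all sample sizes. An error law achieves this at all large scales, for every finitely valued sequence for which it is possible, if and only if it has a uniformly continuous log-density. For samples of fixed size the exact condition is weaker and admits singular laws. We also give noise levels that suffice for chains on general state spaces and for linear processes with coefficients of both signs.

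## 1. Introduction

Lifetimes in reliability and survival studies are often positively dependent, and they are seldom measured exactly. Both features appear in the *convolution model*

$$Y_i^\sigma=X_i+\sigma e_i,\qquad i\in\mathbb Z .$$

Here $X=(X_i)$ is the latent sequence and $\sigma>0$ is the noise level. The errors $e_i$ are i.i.d. with law $\mu$ and are independent of $X$.

**Definition 1.** A random vector $Z$ is *associated* if $\operatorname{Cov}(f(Z),g(Z))\ge0$ for all bounded, measurable, coordinatewise nondecreasing $f$ and $g$. A sequence is associated if all its finite sections are. We call $X$ *associable* if $Y^\sigma$ is associated for some $\mu$ and some $\sigma$.

We use three facts from Esary, Proschan and Walkup (1967).

1. **Property $P_1$:** Independent variables are associated, and so is the union of independent associated families.
2. **Property $P_2$:** Nondecreasing functions of associated variables are associated.
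3. **Property $P_3$:** It suffices to test bounded continuous nondecreasing functions.

Deconvolution under association was studied by Masry (2003) and Thuy and Phuong (2023) for the density, and by Benjrada (2025) for the hazard rate. Benjrada assumes that $X$ is associated, deduces that the observations are associated, and applies Birkel's (1988) covariance inequality to the observations. That step requires association of $Y^\sigma$ only. This suggests our question: **when are the observations associated although the latent sequence is not?**

The classical sources of association do not settle this. They include stochastically monotone chains (Daley, 1968), moving averages with nonnegative coefficients, and Pitt's (1982) theorem that a Gaussian vector is associated exactly when its covariances are nonnegative.

The closest work concerns stochastic order. Pomatto, Strack and Tamuz (2020) proved that if $\mathbb EU>\mathbb EV$, then $U+W$ stochastically dominates $V+W$ for a suitable independent $W$; see also Tarsney (2018). Mu, Pomatto, Strack and Tamuz (2021) quantified the required noise through the logarithmic derivative of its density. Aubrun and Nechita (2009) and, in higher dimension, Fritz (2020) obtained Laplace transform criteria for bounded noise.

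From this literature we take the idea that a monotone function becomes almost affine when it is smoothed by a slowly varying density. Applied directly to $n$ observations, that idea requires a noise level that grows with $n$, and Example 10 shows that the growth can be unavoidable. Association of a sequence requires one level for all $n$. We are not aware of earlier criteria for noise to create association, even for fixed $n$.

The paper is arranged as follows.

- **Section 2** gives the notation and assumptions.
- **Section 3** states the results.
- **Section 4** lists open problems.
- **Section 5** works out three examples.
- **Section 6** contains the proofs.

## 2. Notation and Assumptions

### 2.1 Notation

For stationary $X$, put $\gamma_k=\operatorname{Cov}(X_0,X_k)$. For a Markov kernel $P$ with invariant law $\pi$, the Dobrushin coefficients and the mixing time are

$$d_k=\sup_{s,t,A}|P^k(s,A)-P^k(t,A)|,\qquad \tau=\inf\{k\ge1:d_k\le1/2\}.$$

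Recall that $d_{k+l}\le d_kd_l$ and $\operatorname{osc}(P^k\phi)\le d_k\operatorname{osc}\phi$, where $\operatorname{osc}=\sup-\inf$.

### 2.2 Assumptions

**(H1) Flat errors.** The law $\mu$ has a positive density $r$, and

$$\omega(t):=\sup_{|y-z|\le t}|\log r(y)-\log r(z)|\to0\quad\text{as }t\to0 .$$

**(H2) Locally balanced errors.** For every $\delta>0$ there is $t_0>0$ such that, for all $y\in\mathbb R$ and $0<t<t_0$,

$$|\mu(y,y+t]-\mu(y-t,y]|\le\delta\,\mu(y-t,y+t].$$

**(H3) Markovian latent sequence.** We have $X_i=h(S_i)$, where $(S_i)$ is a stationary Markov chain on a standard Borel space with $\tau<\infty$, and $0<D:=\operatorname{osc}h<\infty$.

**(H4) Linear latent sequence.** We have $X_i=\sum_{l\in\mathbb Z}\alpha_l\xi_{i-l}$ with $0<\|\alpha\|_1<\infty$. The $\xi_l$ are i.i.d. with unit variance, and $\mathbb E\,\mathrm e^{t|\xi_0|}<\infty$ for some $t>0$.

### 2.3 Comments on hypotheses

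Assumption (H1) implies (H2). The Laplace, logistic, Student and Cauchy laws have Lipschitz log-densities and satisfy both. The Gaussian, uniform and Gamma laws satisfy neither.

For log-concave errors, each of (H1) and (H2) is equivalent to boundedness of the hazard rate and the reversed hazard rate of $e_1$. Indeed, each of these three conditions prevents a tail from decaying faster than every exponential. A concave $\log r$ is then Lipschitz, which implies all three.

In general (H2) is strictly weaker. Measures with this property are called *symmetric* in complex analysis, and singular ones exist on the circle (Carleson, 1967; Aleksandrov, Anderson and Nicolau, 1999). Extending one periodically, weighting it by $\mathrm e^{-|y|}$ and normalizing gives a singular law satisfying (H2).

The following proposition reduces our question to a statement about $X$. For bounded nondecreasing $f,g$ on $\mathbb R^n$, set

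$$F(x)=\mathbb Ef(x_1+\sigma e_1,\dots,x_n+\sigma e_n),$$

and define $G$ from $g$ in the same way. We write $F(X)$ for $F(X_1,\dots,X_n)$.

**Proposition 2.** *Suppose that $\operatorname{Cov}(F(X),G(X))\ge0$ whenever $f,g$ are bounded, nondecreasing and smooth with bounded derivatives. Then $(Y_1^\sigma,\dots,Y_n^\sigma)$ is associated. Moreover, under (H1), every such $f$ satisfies*

$$0\le\partial_iF(x')\le\partial_iF(x)\exp\Big(\sum_l\omega(|x_l-x'_l|/\sigma)\Big).\tag{1}$$

*Proof.* We have $\operatorname{Cov}(f(Y^\sigma),g(Y^\sigma))=\mathbb E\operatorname{Cov}(f(Y^\sigma),g(Y^\sigma)\mid X)+\operatorname{Cov}(F(X),G(X))$. The first term is nonnegative by $P_1$, and smooth test functions suffice by $P_3$ and mollification. For (1), write $\partial_iF(x)=\int\partial_if(y)\prod_lr_\sigma(y_l-x_l)\,dy$, where $r_\sigma$ is the density of $\sigma e_1$. ∎

## 3. Main Results

### 3.1 Markov Chains

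**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume (H1) and (H3), and suppose that $\gamma_k\ge cD^2d_k$ for some $c>0$ and all $k\ge0$. Then the whole sequence $Y^\sigma$ is associated whenever*

$$\omega(D/\sigma)\le\frac{c}{C\tau^2}.$$

For standard Laplace errors the condition reads $\sigma\ge CD\tau^2/c$. No monotonicity of the chain is assumed. For finite chains the covariance condition is also necessary.

**Theorem 4.** *Let $X$ be a stationary irreducible Markov chain on a finite set $\mathcal S\subset\mathbb R$ with at least two points. The following are equivalent.*

1. *$X$ is associable.*
2. *For some $\mu$ and $\sigma$, every pair $(Y^\sigma_0,Y^\sigma_k)$ is associated.*
3. *There is $c>0$ such that $\gamma_k\ge c\,d_k$ for all $k\ge0$.*
4. *For every $\mu$ satisfying (H1), $Y^\sigma$ is associated for all large $\sigma$.*

**Remark 5.** Suppose the chain is reversible. Write $\gamma_k=\sum_{\lambda\ne1}m_\lambda\lambda^k$, where $m_\lambda$ is the squared $L^2(\pi)$ norm of the projection of $s\mapsto s$ on the $\lambda$-eigenspace of $P$. Let $\lambda_*$ be the largest modulus of an eigenvalue other than $1$, and assume $0<\lambda_*<1$. Then $d_k\asymp\lambda_*^k$. Hence $X$ is associable exactly when all $\gamma_k$ are positive and $m_{\lambda_*}>m_{-\lambda_*}$.

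### 3.2 Linear Processes

The next result allows unbounded variables and polynomially decaying covariances.

**Theorem 6.** *Assume (H4), and let $\log r$ be $L$-Lipschitz. Suppose that $\gamma_k\ge c\sum_l|\alpha_l\alpha_{l+k}|$ for some $c>0$ and all $k\ge0$. Then $Y^\sigma$ is associated for $\sigma\ge CL\|\alpha\|_1/c$, where $C$ depends only on the law of $\xi_0$.*

If the errors have finite variance, then $\operatorname{Cov}(Y^\sigma_0,Y^\sigma_k)=\gamma_k$ for $k\geq1$. Under Theorem 3 or 6, Birkel's inequality therefore applies to the observations with the latent covariances, exactly as it would for associated $X$.

### 3.3 The Error Distribution

We now determine which errors create association. In the next theorem, a sequence is *finitely valued* if all its terms lie in one finite set. It need not be Markov or stationary.

**Theorem 7.** *For any probability law $\mu$, the following are equivalent.*

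1. *(H1) holds.*
2. *For every finitely valued associable sequence $X$, $Y^\sigma$ is associated for all large $\sigma$.*

Thus Laplace errors can do for a finitely valued sequence whatever any other errors can do.

For a fixed sample size, there is an analogue of Pitt's theorem.

**Theorem 8.** *For any probability law $\mu$ and any $n\ge2$, the following are equivalent.*

1. *(H2) holds.*
2. *For every bounded vector $(X_1,\dots,X_n)$ whose covariances are all positive, $(Y_1^\sigma,\dots,Y_n^\sigma)$ is associated for all large $\sigma$.*

*For every $\mu$, association of the observations forces the covariances of a bounded latent vector to be nonnegative.*

## 4. Future Directions

### 4.1 The Case of Gaussian Error

Gaussian errors violate (H2), and Example 9 gives an associable chain that they never make associated. We do not know the exact class on which they succeed. The results of Aubrun and Nechita (2009) and Fritz (2020) suggest a criterion in terms of Laplace transforms.

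### 4.2 The Case of General Dependence

Theorems 3 and 6 give sufficient conditions, and we prove necessity only for finite Markov chains. A characterization for hidden Markov sequences remains open, as does the optimal power of $\tau$ in Theorem 3.

## 5. Worked Examples

**Example 9 (association created by noise).** On the states $-1,0,1$, let

$$P=\frac1{18}\begin{pmatrix}7&3&8\\3&15&0\\8&0&10\end{pmatrix}.$$

The invariant law is uniform. With $u=(1,-3,2)$ and $\lambda=7/9$, we have $P^k(s,t)=\frac13\big(1+\frac16\lambda^{k-1}u(s)u(t)\big)$ for $k\ge1$. Hence

$$\gamma_k=\frac{\lambda^{k-1}}{54},\qquad d_k=\frac56\lambda^{k-1},\qquad\operatorname{Cov}(1_{X_0\ge0},1_{X_k\ge1})=-\frac{\lambda^{k-1}}{27}.$$

No pair $(X_0,X_k)$ with $k\ge1$ is associated. Nevertheless, large Laplace errors make the entire observed sequence associated.

Gaussian errors never do. Association would give $\operatorname{Cov}(1_{Y_0^\sigma>z},1_{Y_1^\sigma<-z})\le0$. Dividing by $\mathbb P(1+\sigma e_1>z)^2$ and letting $z\to\infty$ would yield $P(1,-1)\le1/3$, whereas $P(1,-1)=4/9$.

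**Example 10 (positive covariances are not enough).** On the same states, let

$$P=\frac1{24}\begin{pmatrix}13&4&7\\4&16&4\\7&4&13\end{pmatrix}.$$

The functions $s$ and $3s^2-2$ have eigenvalues $1/4$ and $1/2$. Thus $\gamma_k=\frac23\,4^{-k}$ and $d_k\ge2^{-k}$. By Theorem 8, each finite section becomes associated under large Laplace errors. By Theorem 4, no error law makes the whole sequence associated.

**Example 11 (polynomial decay).** Take centered uniform innovations in (H4). Let $\alpha_l=0$ for $l<0$, $\alpha_2=-10^{-3}$, and $\alpha_l=(l+1)^{-3}$ otherwise. The negative terms of $\gamma_k$ are outweighed by $\alpha_0\alpha_k$ for $k\neq2$, and by $\alpha_1\alpha_3$ for $k=2$. So all $\gamma_k$ are positive. By dominated convergence, $k^3\gamma_k\to\sum_l\alpha_l>0$ and $k^3\sum_l|\alpha_l\alpha_{l+k}|\to\|\alpha\|_1$. Theorem 6 therefore applies.

The sequence $X$ is not associated. Values of $X_0$ near its maximum require $\xi_{-1}>0$, while such values of $X_1$ require $\xi_{-1}<0$. This gives two disjoint increasing events of positive probability.

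## 6. Proofs and Auxiliary Results

We begin with the setting of Theorem 3. After centering $X$ and dividing $X$ and $\sigma$ by $D$, we may assume that $\mathbb EX_0=0$ and $D=1$. Put

$$J=[\inf h,\sup h]\ni0,\qquad\epsilon=\omega(1/\sigma),\qquad\eta=\epsilon\tau .$$

Since $c\le\gamma_0\le1$, taking $C\ge20$ ensures $\eta\le1/20$. Until the end of the proof of Theorem 3, all $O(\cdot)$ constants are absolute. From $d_l\le2^{-\lfloor l/\tau\rfloor}$ we get

$$\sum_{l\ge0}\mathrm e^{2\epsilon l}d_l=O(\tau),\qquad\sum_{l\ge0}l\,\mathrm e^{2\epsilon l}d_l=O(\tau^2).\tag{2}$$

A *weight* is a measurable function $a:J^{\mathbb Z}\to[0,\infty)$ of finitely many coordinates such that changing one coordinate multiplies it by at most $\mathrm e^{2\epsilon}$. A weight is either identically zero or bounded away from zero and infinity. Freezing or averaging out coordinates gives another weight.

Let $\mathcal F_k=\sigma(S_l:l\le k)$, and let $X'$ be an independent copy of $X$. A weight may vary by a factor exponential in the number of its coordinates. The next lemma shows that it still decouples from the chain with a small relative error.

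**Lemma 12.** *Let $a$ be a weight and $k\in\mathbb Z$.*

*(i) If $a$ depends only on coordinates $\ge k$, then $\mathbb E[a(X)\mid S_k=s]=(1+O(\eta))\,\mathbb Ea(X)$ for all $s$.*

*(ii) If $a$ depends only on coordinates $\le k$ and $\phi$ is bounded, then $\mathbb E[a(X)\phi(S_k)]=\mathbb Ea(X)\,\big(\pi\phi+O(\eta)\|\phi\|_\infty\big)$.*

*(iii) $\mathbb Ea(X'_{<k},X_{\ge k})=(1+O(\eta))\,\mathbb Ea(X)$.*

*Proof.* (i) Take $k=0$ and fix $m$. Let $R$ be the supremum of $\sup u/\inf u$, where $u(s)=\mathbb E[a(X)\mid S_0=s]$, over nonzero weights depending on the coordinates $0,\dots,m$. Then $R\le \mathrm e^{2\epsilon(m+1)}<\infty$.

Given such an $a$, let $a^*$ be $a$ with the coordinates $0,\dots,\tau-1$ set to zero, so that $\mathrm e^{-2\eta}\le a/a^*\le\mathrm e^{2\eta}$. By time homogeneity, $u^*(s)=\mathbb E[a^*(X)\mid S_\tau=s]$ satisfies $\sup u^*\le R\inf u^*$. Hence

$$\inf P^\tau u^*\ge\inf u^*,\qquad\operatorname{osc}P^\tau u^*\le\tfrac12(R-1)\inf u^* .$$

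It follows that $R\le\mathrm e^{4\eta}(R+1)/2$. Thus $R=1+O(\eta)$, uniformly in $m$.

(ii) We may assume $\pi\phi=0$. Let $a^l$ be $a$ with the coordinates $>k-l$ set to zero. Then $a^0=a$, $a^l$ is constant for large $l$, and $|a^l-a^{l+1}|\le(\mathrm e^{2\epsilon}-1)\mathrm e^{2\epsilon l}a$. By the Markov property,

$$\mathbb E[a(X)\phi(S_k)]=\sum_{l\ge0}\mathbb E\big[(a^l-a^{l+1})(X)\,P^l\phi(S_{k-l})\big].$$

Now use $|P^l\phi|\le2d_l\|\phi\|_\infty$ and (2).

(iii) Condition $a(X)$ on $\mathcal F_k$, and apply (i) with the coordinates $<k$ frozen. ∎

### Proof of Theorem 3

Fix $n$ and take $F,G$ as in Proposition 2. Put $a_i=\partial_iF$ and $b_j=\partial_jG$, with the value zero for indices outside $[1,n]$. By (1), changing one coordinate within $J$ multiplies these functions by at most $\mathrm e^\epsilon$.

For $k\le\min(i,j)$ and $x=(x_l)_{l<k}$, define

$$A_{ik}(x)=\mathbb Ea_i(x,X_{\ge k}),\qquad B_{jk}(x)=\mathbb Eb_j(x,X_{\ge k}).$$

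Let $\Delta_k=\mathbb E[\,\cdot\mid\mathcal F_k]-\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. For bounded $\rho$ and $i\ge k$, the Markov property and the oscillation inequality give

$$|\Delta_k\rho(X_{<k},S_i)|\le2\|\rho\|_\infty d_{i-k},\qquad|\Delta_kX_i|\le d_{i-k}.\tag{3}$$

**Step 1: the martingale differences are almost linear.** We claim that, for $k\le n$,

$$\Delta_kF(X)=\sum_{i=k}^nA_{ik}(X_{<k})\big(\Delta_kX_i+O(\eta)d_{i-k}\big).\tag{4}$$

Replace the coordinates $k,\dots,n$ by those of $X'$, one at a time, and set

$$V_i(x,z_{\ge i})=\mathbb E\big[F(x,X'_{[k,i)},z_i,z_{>i})-F(x,X'_{[k,i)},X'_i,z_{>i})\big].$$

By telescoping, $F(X)-\sum_{i=k}^nV_i(X_{<k},X_{\ge i})$ is a function of $X_{<k}$, so $\Delta_k$ annihilates it.

By the mean value theorem, the difference inside the expectation equals

$$(z_i-X'_i)\,a_i(x,X'_{[k,i)},0,z_{>i})\,(1+O(\epsilon)).$$

Apply Lemma 12(ii) to $X'$ at time $i$, with $\phi=h$. Since $\pi h=0$, this yields

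$$V_i(x,z_{\ge i})=\bar a(x,z_{>i})\,(z_i+O(\eta)),\qquad\bar a(x,z_{>i}):=\mathbb Ea_i(x,X'_{[k,i)},0,z_{>i}).$$

Parts (i) and (iii) of the lemma give, for all $x$ and $s$,

$$\mathbb E[\bar a(x,X_{>i})\mid S_i=s]=(1+O(\eta))\,\mathbb E\bar a(x,X_{>i})=(1+O(\eta))A_{ik}(x).$$

By the Markov property, there is therefore a function $\rho_{ik}$ with $\|\rho_{ik}\|_\infty=O(\eta)$ such that

$$\mathbb E[V_i(X_{<k},X_{\ge i})\mid\mathcal F_i]=A_{ik}(X_{<k})\big(X_i+\rho_{ik}(X_{<k},S_i)\big).$$

The remainder does not involve $S_k,\dots,S_{i-1}$, so (3) applies to it. Applying $\Delta_k$ and summing over $i$ proves (4). The same formula holds for $G$.

**Step 2: products of differences.** Put

$$w_{ijk}=\mathbb E[(A_{ik}B_{jk})(X_{<k})]\ge0,\qquad\gamma_{ijk}=\mathbb E[\Delta_kX_i\,\Delta_kX_j].$$

The product $A_{ik}B_{jk}$ is a weight. The variable $\mathbb E[\Delta_kX_i\Delta_kX_j\mid\mathcal F_{k-1}]$ is a function of $S_{k-1}$ bounded by $d_{i-k}d_{j-k}$. Hence (3), (4) and Lemma 12(ii) give

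$$\mathbb E[\Delta_kF(X)\,\Delta_kG(X)]=\sum_{i,j\ge k}w_{ijk}\big(\gamma_{ijk}+O(\eta)d_{i-k}d_{j-k}\big).\tag{5}$$

**Step 3: summation.** Since $d_l\to0$, the left side of (5) sums over $k\le n$ to $\operatorname{Cov}(F(X),G(X))$. For the same reason, $\sum_{k\le m}\gamma_{ijk}=\gamma_{|i-j|}$, where $m=\min(i,j)$.

The integrands defining $A_{ik}$ and $A_{i,k-1}$ differ in one coordinate only, and the same is true for $B$. For $k=m-l$ we therefore have

$$\mathrm e^{-2\epsilon l}w_{ijm}\le w_{ijk}\le\mathrm e^{2\epsilon l}w_{ijm},\qquad|\gamma_{ijk}|\le d_{i-k}d_{j-k}\le d_l\,d_{|i-j|}.$$

By (2), $\sum_l(\epsilon l+\eta)\mathrm e^{2\epsilon l}d_l=O(\epsilon\tau^2)$. Summing (5) now gives

$$\operatorname{Cov}(F(X),G(X))=\sum_{i,j=1}^nw_{ij,\min(i,j)}\Big(\gamma_{|i-j|}+O(\epsilon\tau^2)\,d_{|i-j|}\Big).$$

Every term is nonnegative when $\epsilon\tau^2\le c/C$ with $C$ large enough. This condition does not involve $n$, so Proposition 2 and stationarity finish the proof. ∎

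The necessity arguments use the following lemma. It says that any error law can be deconvolved monotonically near the identity function $\mathrm{id}$.

**Lemma 13.** *Let $\nu$ be any law on $\mathbb R$, and let $\mathcal S\subset\mathbb R$ be finite with at least two points. There are $\delta>0$ and a linear map $T:\mathbb R^{\mathcal S}\to C_b(\mathbb R)$ such that*

$$\int Tu(s+y)\,\nu(dy)=u(s)\qquad(s\in\mathcal S),$$

*and $Tu$ is nondecreasing whenever $\|u-\mathrm{id}\|_\infty\le\delta$.*

*Proof.* The translates of $\nu$ by the points of $\mathcal S$ are linearly independent. Indeed, a linear relation among them gives $\sum_sc_s\mathrm e^{\mathrm its}=0$ for $t$ near zero, so all $c_s$ vanish. Hence there are $\psi_s\in C_c^\infty$ with $\int\psi_s(t+y)\,\nu(dy)=1_{s=t}$ for $s,t\in\mathcal S$.

Let $\chi_M$ be the function $y\mapsto\max(-M,\min(y,M))$ minus its $\nu$-mean. By dominated convergence,

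$$h_M(s):=\int\chi_M(s+y)\,\nu(dy)\to s\quad(M\to\infty),\qquad|h_M(s)|\le|s|.\tag{6}$$

Choose a linear functional $\ell$ with $\ell(\mathrm{id})=1$, and set

$$Tu=\ell(u)\chi_M+\sum_s\big(u(s)-\ell(u)h_M(s)\big)\psi_s .$$

This map has the required integrals. If $M$ is large and $u$ is close to $\mathrm{id}$, the coefficients of the $\psi_s$ are small and their supports lie in $(-M,M)$. Then $(Tu)'$ is positive on $(-M,M)$ and zero outside $[-M,M]$. ∎

### Proof of Theorem 4

The implications $4\Rightarrow1\Rightarrow2$ are immediate.

$3\Rightarrow4$. By irreducibility, the Cesàro means of $\gamma_k$ tend to zero. Thus $\inf_kd_k=0$ and $\tau<\infty$, so Theorem 3 applies.

$2\Rightarrow3$. Apply Lemma 13 to the law of $\sigma e_1$. For $k\ge1$ and $u,v$ within $\delta$ of $\mathrm{id}$,

$$\operatorname{Cov}(u(X_0),v(X_k))=\operatorname{Cov}(Tu(Y^\sigma_0),Tv(Y^\sigma_k))\ge0 .$$

Fix $s,t\in\mathcal S$ and $\theta\in\{-1,1\}$. Average this inequality over the two choices $(u,v)=(\mathrm{id},\mathrm{id})\pm\delta(1_{\{s\}},\theta1_{\{t\}})$. The terms linear in $\delta$ cancel. Since $\theta$ is arbitrary, we obtain

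$$\gamma_k\ge\delta^2\pi(s)\,|P^k(s,t)-\pi(t)|.$$

As $\mathcal S$ is finite, $\min\pi>0$ and $\gamma_0>0$, statement 3 follows. ∎

### Proof of Theorem 6

Put $\epsilon=L\|\alpha\|_1/\sigma\le c/C$, and note that $c\le1$. In this proof the $O(\cdot)$ constants depend only on the law of $\xi_0$. Fix $n$, $F$ and $G$.

By bounded convergence, it suffices to treat $X_i=\sum_{|k|\le N}\alpha_{i-k}\xi_k$ for large $N$. For such $N$,

$$\sum_{|k|\le N}\alpha_{i-k}\alpha_{j-k}\ge\frac c2\sum_{|k|\le N}|\alpha_{i-k}\alpha_{j-k}|\qquad(1\le i,j\le n).\tag{7}$$

We use the standard resampling analogue of Pitt's Gaussian interpolation. Build $X^t$ by keeping each innovation independently with probability $t$ and resampling it otherwise. Put $\varphi(t)=\mathbb E[F(X)G(X^t)]$, so that $\varphi(1)-\varphi(0)=\operatorname{Cov}(F(X),G(X))$.

Let $Z_k$ and $Z_k^t$ be the vectors $X$ and $X^t$ with the $k$th innovation set to zero, and let $v_k=(\alpha_{i-k})_{1\le i\le n}$. Then

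$$\varphi'(t)=\sum_{|k|\le N}\mathbb E\operatorname{Cov}_\zeta\big(F(Z_k+\zeta v_k),\,G(Z_k^t+\zeta v_k)\big),$$

where the covariance is taken over an independent copy $\zeta$ of $\xi_0$. By (1),

$$F(x+\zeta v_k)-F(x)=\zeta\sum_i\alpha_{i-k}\,\partial_iF(x)\,(1+\rho_i),\qquad|\rho_i|\le\mathrm e^{\epsilon|\zeta|}-1 .$$

The same holds for $G$. By the exponential moment assumption, the covariance in the $k$th term equals

$$\sum_{i,j}\alpha_{i-k}\alpha_{j-k}\,\partial_iF(Z_k)\,\partial_jG(Z_k^t)\,(1+O(\epsilon)).$$

The $k$th innovations are independent of $(Z_k,Z_k^t)$, so (1) also gives

$$\mathbb E[\partial_iF(Z_k)\partial_jG(Z_k^t)]=(1+O(\epsilon))\,w_{ij}(t),\qquad w_{ij}(t):=\mathbb E[\partial_iF(X)\partial_jG(X^t)]\ge0 .$$

Consequently,

$$\varphi'(t)=\sum_{i,j}w_{ij}(t)\sum_{|k|\le N}\big(\alpha_{i-k}\alpha_{j-k}+O(\epsilon)|\alpha_{i-k}\alpha_{j-k}|\big).$$

For $C$ large this is nonnegative by (7). Proposition 2 concludes the proof. ∎

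### Proof of Theorem 7

$1\Rightarrow2$. Let $X$ take values in a finite set $\mathcal S$, which we may assume has at least two points. Suppose that $(X_i+e'_i)$ is associated, where the errors $e'_i$ have law $\nu$. We realize $Y^\sigma$ as a garbling of this sequence in the sense of Blackwell (1953), using a monotone kernel.

Take $T$ from Lemma 13. For $z\in\mathbb R$ and $s\in\mathcal S$, put

$$v_z(s)=\frac{r_\sigma(z-s)}{r_\sigma(z)}-1,\qquad u_z(s)=\int_0^s\frac{r_\sigma(z-t)}{r_\sigma(z)}\,dt .$$

By (H1), $v_z\to0$ and $u_z\to\mathrm{id}$ as $\sigma\to\infty$, uniformly in $z$. For large $\sigma$, the function

$$K(y,z)=r_\sigma(z)\big(1+Tv_z(y)\big)$$

is therefore nonnegative. By linearity of $T$, it is a probability density in $z$, with tail

$$\int_z^\infty K(y,z')\,dz'=\int_z^\infty r_\sigma(z')\,dz'+r_\sigma(z)\,Tu_z(y).$$

For large $\sigma$ this tail is nondecreasing in $y$ for every $z$. So the quantile function $q(y,p)$ of $K(y,\cdot)$ is nondecreasing in both arguments.

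Finally, $\int K(s+y,z)\,\nu(dy)=r_\sigma(z-s)$ for $s\in\mathcal S$. Hence, with independent uniform variables $U_i$, the sequence $\big(q(X_i+e_i',U_i)\big)$ has the law of $Y^\sigma$. It is associated by $P_1$ and $P_2$.

$2\Rightarrow1$. Suppose that (H1) fails.

**Step 1: a test function.** We claim that there are $\delta>0$, nonzero $t_m\to0$ and nonnegative $\phi_m\in C_c^\infty$ such that

$$\mathbb E\phi_m(e_1+t_m)>\mathrm e^\delta\,\mathbb E\phi_m(e_1).\tag{8}$$

Otherwise, for each $\delta>0$ there is $t_\delta>0$ such that all translates of $\mu$ by at most $t_\delta$ lie between $\mathrm e^{-\delta}\mu$ and $\mathrm e^\delta\mu$. Let $p_t$ be the continuous density of the convolution of $\mu$ with the triangular law on $[-t,t]$. Then $p_t(y+v)\le\mathrm e^\delta p_t(y)$ for $|v|\le t_\delta$, so $p_t$ is positive. Also $p_t\le\mathrm e^{2\delta}p_{t'}$ for $t,t'\le t_\delta$. Hence $\log p_t$ converges uniformly, as $t\to0$, to a uniformly continuous log-density of $\mu$. This contradiction proves the claim.

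Let $\pi$ be uniform on $\mathcal S=\{-2,\dots,2\}$. Put $\sigma_m=1/|t_m|$ and $\Phi_m(s)=\mathbb E\phi_m(e_1+s/\sigma_m)$, and normalize $\phi_m$ so that $\pi\Phi_m=1$. Along a subsequence, $\Phi_m\to\Phi$ on $\mathcal S$. By (8), $\Phi$ is not constant.

**Step 2: an associable chain.** Choose $u\in\mathbb R^{\mathcal S}$ with $\pi u=0$ and $\pi(\Phi u)<0$ that is not a polynomial of degree at most three. This is possible because, among centered functions, the inequality defines a nonempty open set and those polynomials form a proper subspace.

For $\theta\in[0,1]$, put $h(s)=s$ and $q(s)=s^2-2+\theta s$. The functions $1,h,q,hq,u$ form a basis. Define a linear operator $Q$ by

$$Q1=Qq=Qu=0,\qquad Qh=q,\qquad Q(hq)=u .$$

Let $\Pi$ be the matrix whose rows all equal $\pi$. Since $Q$ is continuous in $\theta$, there is $\kappa>0$ such that $P=\Pi+\kappa Q$ is a positive stochastic matrix for all $\theta\in[0,1]$.

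We have $\Pi Q=Q\Pi=Q^2=0$, so $\pi$ is invariant and $P^2=\Pi$. The stationary chain $X$ therefore has $\gamma_k=d_k=0$ for $k\ge2$. Since $\pi(hq)=2\theta$, it also satisfies

$$\gamma_1=2\kappa\theta,\qquad\mathbb E[\Phi(X_1)X_2X_3]=\kappa\big(2\theta+\kappa\,\pi(\Phi u)\big).$$

Fix $\theta>0$ so small that the last expression is negative. By Theorem 4, $X$ is associable.

**Step 3: contradiction.** By statement 2, $Y=Y^{\sigma_m}$ is associated for large $m$. Put $\phi(y)=\phi_m(y/\sigma_m)$, and take $\chi_M$ from (6) for the law of $\sigma_me_1$. The function

$$f(y_1,y_2)=\phi(y_1)\chi_M(y_2)+2M\int_{-\infty}^{y_1}|\phi'(t)|\,dt$$

is bounded and nondecreasing. Since $Y_1$ and $Y_3$ are independent,

$$0\le\operatorname{Cov}\big(f(Y_1,Y_2),\chi_M(Y_3)\big)=\operatorname{Cov}\big(\Phi_m(X_1)h_M(X_2),\,h_M(X_3)\big).$$

Letting $M\to\infty$ and then $m\to\infty$ gives $\mathbb E[\Phi(X_1)X_2X_3]\ge0$. This contradicts the choice of $\theta$. ∎

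### Proof of Theorem 8

The last assertion follows from (6), applied to the law of $\sigma e_1$. Indeed, for $i\ne j$,

$$\operatorname{Cov}\big(\chi_M(Y^\sigma_i),\chi_M(Y^\sigma_j)\big)\to\operatorname{Cov}(X_i,X_j).$$

$1\Rightarrow2$. By scaling, assume $|X_i|\le1$. Put $\gamma_*=\min_{i,j}\operatorname{Cov}(X_i,X_j)>0$. Choose a positive integer $M$, and then $\delta>0$, such that

$$M^2\gamma_*\ge6M+9,\qquad(M+1)\big(\mathrm e^{\delta n(M+1)}-1\big)\le1 .$$

Let $t=1/(M\sigma)$ and $N=(\lceil e_l/t\rceil)_{1\le l\le n}$. By (H2), for large $\sigma$ the probabilities $\mathbb P(N_1=j)$, $j\in\mathbb Z$, are positive, and consecutive ones differ by a factor of at most $\mathrm e^\delta$.

Let $f$ be bounded and nondecreasing, and put $H(z)=\mathbb Ef((z+N)/M)$ for $z\in\mathbb Z^n$. Let $a_i\ge0$ be the forward difference of $H$ at $0$ in direction $i$. The same difference at $z$ is the expectation of the same nonnegative function under the law of $z+N$. It therefore lies between $a_i\mathrm e^{-\delta\|z\|_1}$ and $a_i\mathrm e^{\delta\|z\|_1}$. Summing along a shortest lattice path gives

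$$|H(z)-H(0)-a\cdot z|\le\|a\|_1\qquad(\|z\|_\infty\le M+1).$$

By monotonicity, $H(\lfloor Mx\rfloor-\mathbf 1)\le F(x)\le H(\lfloor Mx\rfloor+\mathbf 1)$. Hence

$$|F(x)-H(0)-Ma\cdot x|\le3\|a\|_1\qquad(x\in[-1,1]^n).$$

The same holds for $G$, with a vector $b\ge0$. By the Cauchy–Schwarz inequality,

$$\operatorname{Cov}(F(X),G(X))\ge\|a\|_1\|b\|_1\,(M^2\gamma_*-6M-9)\ge0,$$

and Proposition 2 applies.

$2\Rightarrow1$. Suppose that (H2) fails. Then there are $\delta>0$, $t_m\downarrow0$ and points $y_m$ such that $p_m=\mu(y_m-t_m,y_m]$ and $q_m=\mu(y_m,y_m+t_m]$ satisfy $|p_m-q_m|>\delta(p_m+q_m)$. Passing to a subsequence, we may assume that $p_m-q_m$ has a constant sign $\theta$.

Let $X_1$ be uniform on $\{-1,0,1\}$, let $X_2=\delta X_1-3\theta X_1^2$, and let $X_i=X_1$ for $i\ge3$. All covariances are positive. With $\sigma=1/t_m$, (6) and a direct computation give

$$\lim_{M\to\infty}\operatorname{Cov}\big(1_{Y_1^\sigma>\sigma y_m},\,\chi_M(Y_2^\sigma)\big)=\frac{\delta(p_m+q_m)-|p_m-q_m|}{3}<0 .$$

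Association therefore fails at arbitrarily large noise levels. ∎
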